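# Robust Learning Under Unknown Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers can be learned efficiently from corrupted data if the features are Gaussian, log-concave or uniform on the hypercube. For arbitrary features, the problem is believed to be intractable. In this work, we consider features produced by an *unknown polynomial generator*, that is, a map of degree $q$ applied to any number of unobserved random signs and Gaussians. We first show that, however one prunes a dense region of the latent space, almost every point is controlled by its surviving neighbors for as long as it survives. We then turn this fact into a sum-of-squares inequality whose degree does not depend on the generator. This yields a single polynomial-time algorithm that properly learns halfspaces to error $\eta\log^{O(q)}(1/\eta)$ when a fraction $\eta$ of the examples is adversarially replaced. The algorithm never estimates the generator, and the exponent of its running time is an absolute constant. It also handles several classes, polynomial classifiers and unknown selection bias. For constant error it tolerates noise $2^{-O(q)}$, and this exponential dependence is necessary if noisy sparse parities are hard to learn.

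## 1 Introduction

Without noise, linear programming learns a halfspace under every feature distribution. Once a fraction $\eta$ of the examples is corrupted, the distribution matters. In $n$ dimensions one can guarantee error $\tilde O(n\eta)$ (Kearns and Li, 1993). However, under standard hardness assumptions, no efficient algorithm does noticeably better than guessing on all distributions, even for a small constant $\eta$ (Daniely, 2016; Tiegel, 2023).

Dimension-independent guarantees have come mainly from two lines of work.

The first exploits the geometry of continuous distributions. It achieves error $O(\eta)$ for halfspaces under Gaussian and log-concave features (Awasthi et al., 2017; Diakonikolas et al., 2018, 2026b), and error $\tilde O(K^{3/2}\sqrt\eta)$ for $K$ classes under Gaussian features (Diakonikolas et al., 2026a). For Gaussian polynomial threshold functions, Diakonikolas et al. (2024) give an improper learner with error $O(\eta^{1-c})$ for every fixed $c>0$, and they ask for a nearly linear bound.

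The second treats halfspaces on the hypercube. Chandrasekaran et al. (2025) obtain error $\eta^{\Omega(1)}$ in fully polynomial time. A recent preprint (arXiv:2612.31815) improves this to nearly linear error and, for label noise, covers other distributions on the cube that satisfy regularity conditions.

Both lines work in coordinates in which the features are well behaved. In a generative model, those coordinates are hidden, and the learner sees only $z=G(x)$ for an unknown nonlinear map $G$. The law of $z$ may have atoms, lie on a curved variety and have strongly dependent coordinates. Nor can one expect to recover $x$ first, because generators of constant degree include the candidate one-way functions of Goldreich (2000). This leaves open whether nearly optimal robustness is possible when the structure of the data is present but inaccessible.

**Our contributions.** We show that it is possible for every generator of constant degree. Our results are as follows:

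I. Every dense region of the latent space has a large part on which low-degree polynomials satisfy a dimension-free moment inequality. The inequality has a sum-of-squares proof of degree eight, so such a part can be found from the features alone.

II. One algorithm properly learns $K$-class linear classifiers to error $K^2\eta\log^{O(q)}(K/\sigma\eta)$ under every generator of degree $q$, even if the latent vector is conditioned on an unknown event of probability $\sigma$. The bound on its running time does not involve $q$, $\sigma$ or the latent dimension.

III. If noisy sparse parities are hard, the largest noise rate at which such an algorithm can reach error $1/4$ is $2^{-\Theta(q)}$.

**Further related work.** Removing outliers before updating a halfspace goes back to Blum et al. (1998) and Dunagan and Vempala (2004). We use their determinant argument, whose guarantee by itself depends on the dimension. Cohen (1997) used the ellipsoid method to learn noisy halfspaces.

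Our filter follows a template from robust statistics (Diakonikolas et al., 2016; Kothari et al., 2018). There, the clean data are assumed to have bounded moments. Here, the clean misclassified examples need not have them, and the difficulty is to bound how many clean examples the filter removes. To this end, we combine random subcubes obtained by hashing coordinates, as in local correction (Amireddy et al., 2024), with a bound on sums of online leverage scores, as in Cohen et al. (2016).

Finally, Chen et al. (2023) recover polynomial generators of Gaussians in smoothed settings. We make no genericity assumption and do not recover the generator.

## 2 Supervised Learning under an Unknown Generator

Let $\gamma$ be a product measure on $\mathbb R^d$, each of whose coordinates is a uniform sign or a standard Gaussian. Unless stated otherwise, expectations and norms of functions are taken under $\gamma$.

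**Definition 1.** A distribution $P$ on $\mathbb R^n$ is a *$(q,\sigma)$-source*, for $q\ge1$ and $\sigma\in(0,1]$, if it is the law of $G(x)$, where each coordinate of $G:\mathbb R^d\to\mathbb R^n$ is a polynomial of degree at most $q$ and $x$ has a density $\omega\le1/\sigma$ with respect to $\gamma$.

The learner knows none of $d$, $\gamma$, $G$ and $\omega$. The definition includes the following cases:

(i) Arbitrary linear mixtures of independent signs and Gaussians, which have $q=1$.

(ii) Networks on random signs with depth $D$, fan-in $\Delta$ and arbitrary activations, followed by a dense linear layer. These have $q\le\Delta^D$.

(iii) Mixtures of $M$ sources with parameters $(q,1)$, which are $(q+1,2^{-M})$-sources. To see this, add $M$ latent signs and let $\omega$ force exactly one of them to be positive.

Moreover, the monomials of degree at most $k$ in a $(q,\sigma)$-source form a $(kq,\sigma)$-source. Results for homogeneous linear classifiers therefore apply to affine and polynomial ones.

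Labels are given by $f^*(z)=\arg\max_{y\in[K]}w_y^*\cdot z$, where $K\ge2$ and $W^*=(w^*_1,\dots,w^*_K)$ has Frobenius norm one. We assume that, for some integer $b\ge1$ and almost surely,
$$\|z\|\le1,\qquad (w^*_{f^*(z)}-w^*_j)\cdot z\ge2^{-b}\quad\text{for all }j\ne f^*(z).\tag{1}$$
Our running time is polynomial in $b$, which plays the role of the bit length in linear programming. If Eq. 1 fails with small probability after rescaling $G$, one can condition on it and charge the difference to the noise. This at most halves $\sigma$.

We use the nasty noise model (Bshouty et al., 2002). An adversary inspects $N$ independent *clean* examples $(z,f^*(z))$ with $z\sim P$, deletes at most $\eta N$ of them, and inserts equally many arbitrary ones. From this *$\eta$-corrupted sample*, we seek a matrix $W$ that minimizes
$$\operatorname{err}(W)=P\big\{z:(w_{f^*(z)}-w_j)\cdot z\le0\text{ for some }j\neq f^*(z)\big\}.$$

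## 3 On the Interplay Between Pruning and Moments

The sum of the examples that a classifier gets wrong is a natural update direction. It is reliable if no linear function has most of its weight on a few of these examples.

This condition can fail even without noise. If $x_1=-1$ on almost all of the error region, then every polynomial $(1+x_1)x_j$ is supported on the small remainder. We must therefore prune the region, and pruning for one polynomial may create the same problem for another. In this section, we show that this cascade is short. All proofs are in Appendix A.

Write $p_u(x)=u\cdot G(x)$. Fix $L\ge2$, and call $h$ a *weight* if $0\le h\le e^L$ and $\mathbb E h\le2$. For a sufficiently large absolute constant $C_1$, let
$$m=\lceil C_1qL^3\rceil,\qquad R=\sum_{j\le q}\binom mj,\qquad\Lambda=1000\,mR.$$
Since $R\le(em/q)^q$, we have $\Lambda=L^{O(q)}$.

Let $T_\rho$ be the noise operator of $\gamma$ with correlation $\rho\in[-1,1]$ (O'Donnell, 2014). Let $T$ be the average of $T_\rho$ when $\rho$ is the mean of $m$ independent uniform signs. We say that $x$ is *covered* by $h$ if
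$$p_u(x)^2\le\Lambda\,T(hp_u^2)(x)\quad\text{for all }u\in\mathbb R^n.\tag{2}$$
The next proposition shows that little mass ever becomes uncovered while it is still present, whatever the pruning rule.

**Proposition 2.** *For every finite sequence of weights $h_1\ge h_2\ge\cdots$,*
$$\mathbb E\Big[\max_t\,h_t(x)\,\mathbf 1\{x\text{ is not covered by }h_t\}\Big]\le\frac1{100}.$$

The learner cannot test whether a point is covered. However, covered points have bounded moments, in a sense that a semidefinite program can exploit. A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on forms of degree eight in $u$ that is nonnegative on squares of forms of degree four. Let $\mu_j=\mathbb E[hp_u^j]$, which is a form of degree $j$ in $u$.

**Theorem 3.** *There is $H_0=L^{O(q)}$, with $H_0\ge1$, such that, for every weight $h$ and every pseudo-expectation,*
$$\mathbb E\Big[h(x)\,\mathbf 1\{x\text{ is covered by }h\}\,\tilde{\mathbb E}\,p_u(x)^8\Big]\le H_0\,\tilde{\mathbb E}\mu_2^4+\tfrac18\,\tilde{\mathbb E}\mu_8.$$

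A very large eighth moment must thus come mostly from uncovered points. Pruning according to that moment removes mostly uncovered mass, and Proposition 2 limits how much of this there is.

## 4 How To Learn Under an Unknown Generator

Algorithm 1 alternates between two operations. It first thresholds per-example scores to choose which mistakes of the current model to retain. It then uses only the retained mistakes to cut the set of candidate models.

Given a noise bound $\eta>0$ and a target error $\varepsilon\in(0,1)$, let
$$\alpha=\frac{\varepsilon}{2K^2},\qquad H=\frac\alpha\eta,\qquad\lambda=2^{-2b-5},\qquad U=n(2b+6),\qquad B=10U.$$
Within a call to FILTER$(S_0)$, write $[f]_S=|S_0|^{-1}\sum_{z\in S}f(z)$ for any collection $S$ of examples.

> **Algorithm 1.**
>
> **LEARN.** Ignore examples with $\|z\|>1$. Run the ellipsoid method in $\mathbb R^{K\times n}$ for $O(K^2n^2b)$ steps, starting from the ball of radius 2. At the current center $W$:
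>
> 1. For $y\ne j$, let $S_{yj}$ be the examples with label $y$ and $(w_y-w_j)\cdot z\le0$.
> 2. If $|S_{yj}|<\alpha N$ for all pairs, return $W$.
> 3. Otherwise, choose a pair with $|S_{yj}|\ge\alpha N$ and let $S=\text{FILTER}(S_{yj})$.
> 4. Cut with the constraint $\sum_{z\in S}(w'_y-w'_j)\cdot z>0$ on $W'$.
>
> **FILTER$(S_0)$.** Let $S=S_0$ and give every example the score zero. For $t=1,2,\dots$:
>
> 5. Let $\Sigma_t=\lambda I+[zz^\top]_S$. Remove from $S$ every $z$ with $z^\top\Sigma_t^{-1}z>B$.
> 6. If now $\lambda I+[zz^\top]_S\not\succeq\Sigma_t/2$, go to the next round.
> 7. Among pseudo-expectations with $\tilde{\mathbb E}_t(u^\top\Sigma_tu)^4\le1$, find one that maximizes $V_t=\tilde{\mathbb E}_t[(u\cdot z)^8]_S$ up to additive error 1.
> 8. If $V_t<H$, return $S$.
> 9. Add $\phi_t(z)=B^{-4}\,\tilde{\mathbb E}_t(u\cdot z)^8$ to the score of each $z\in S$. Remove the examples whose score is at least 1.

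The filter runs for at most $t_{\max}=U+2B^4+1$ rounds (Appendix B). Call the clean sample *representative* if its empirical measure is within $\alpha B^{-4}$ of $P$ on every set defined by a conjunction of at most $K+t_{\max}+2$ polynomial inequalities, strict or not, of degree at most eight. From here on, let
$$L=\ln\frac{1}{\sigma\alpha}=\ln\frac{2K^2}{\sigma\varepsilon}.$$

**Proposition 4.** *If the clean sample is representative and $H\ge400H_0$, then every call to FILTER returns a set with $|S|\ge\frac45|S_0|$.*

The retained examples give a cut that preserves a neighborhood of the target.

**Proposition 5.** *Under the same assumptions, every $W'$ with $\|W'-W^*\|_F\le2^{-b-2}$ satisfies every constraint generated in line 4.*

These two propositions lead to our main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $P$ be any $(q,\sigma)$-source satisfying Eq. 1, and suppose that*
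$$\eta\le\frac{\varepsilon}{K^2\,\ln^{Cq}(2K^2/\sigma\varepsilon)}.$$
*Given an $\eta$-corrupted sample of size $N=\operatorname{poly}(n,K,b,1/\varepsilon,\log(1/\delta))$, Algorithm 1 runs in time $\operatorname{poly}(N)$ and, with probability at least $1-\delta$, returns $W$ with $\operatorname{err}(W)\le\varepsilon$. Neither polynomial depends on $q$, $\sigma$ or $d$.*

The learner does not need $q$ or $\sigma$ to choose $\varepsilon$. It can try all powers of two in $[4K^2\eta,1)$ and keep the smallest for which line 2 returns, since that line certifies the error. This takes time $\operatorname{poly}(n,K,b,1/\eta,\log(1/\delta))$ and gives
$$\operatorname{err}(W)\le2K^2\eta\,\ln^{Cq}(2K^2/\sigma\eta).$$

For classifiers of degree $k$, the bound holds with $kq$ in place of $q$, in time polynomial in $n^k$. The nearly linear error that Diakonikolas et al. (2024) ask for under Gaussian features thus holds under every unknown constant-degree image of a Gaussian.

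## 5 How Much Noise Can Be Tolerated

For $K=2$, $\sigma=1$ and $\varepsilon=1/4$, Theorem 6 tolerates noise $2^{-O(q)}$. To see that exponential decay is needed, we use the known fact that a parity agrees with a low-degree threshold function on most inputs, which Daniely (2016) also exploits.

**Proposition 7.** *Fix $q$ and $\eta\le1/3$, and let $r=\lfloor q^2/(2\ln(8/\eta))\rfloor\ge1$. Suppose that a learner, proper or not, reaches error $1/4$ for two classes on all $(q,1)$-sources with noise $\eta$ in time $O((nb)^c)$, where $c\ge1$. Then parities on $r$ out of $d$ uniform signs, with labels flipped independently with probability $\eta/4$, can be predicted with error at most $1/3$ in time $d^{O(cq)}$.*

The usual conjecture is that the latter problem needs time $d^{\Omega(r)}$, with an absolute constant in the exponent, for all fixed $r$ and fixed positive noise rates. For statistical query algorithms, this is a theorem (Blum et al., 1994). If $\eta=2^{-o(q)}$, then $r/q\to\infty$. Under the conjecture, therefore, no learner whose exponent $c$ is independent of $q$ tolerates noise $2^{-o(q)}$.

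## 6 Conclusions

We have shown that the existence of a low-degree generator suffices for nearly optimal robust classification, even if the generator cannot be learned or inverted. Several questions remain. Our polynomials are large, and we have not shown that the logarithmic factor in the error is necessary. Our random restrictions also rely on independent latent variables, so the result does not cover all log-concave distributions or Markov random fields.

## A Proofs

**Proof of Proposition 2.** We restrict to a random image of the cube $\{\pm1\}^m$, on which the polynomials $p_u$ span a space of dimension at most $R$.

*The restriction.* Define a random map $\xi:\{\pm1\}^m\to\mathbb R^d$ independently in each coordinate $i$:

- For a sign coordinate, let $\xi(s)_i=a_is_{\pi(i)}$, where $a_i$ is a uniform sign and $\pi(i)$ is uniform on $[m]$.
- For a Gaussian coordinate, let $\xi(s)_i=m^{-1/2}\sum_jg_{ij}s_j$, where the $g_{ij}$ are independent standard Gaussians.

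Each $\xi(s)$ has law $\gamma$, and $\xi(s),\xi(s')$ form a $\rho$-correlated pair with $\rho=s\cdot s'/m$. Hence, for every $s$,
$$\mathbb E_\xi\Big[2^{-m}\sum_{s'}f(\xi(s'))\,\Big|\,\xi(s)=x\Big]=Tf(x).\tag{3}$$

Let $v_s\in\{\pm1\}^R$ list the multilinear monomials of degree at most $q$ in $s$. Then $2^{-m}\sum_sv_sv_s^\top=I$, and for fixed $\xi$ and $u$, the value $p_u(\xi(s))$ is a linear function of $v_s$. Say that $s$ is *locally covered* by $h$ if
$$v_sv_s^\top\preceq\frac\Lambda2\,2^{-m}\sum_{s'}h(\xi(s'))\,v_{s'}v_{s'}^\top.$$
Suppose that this event has probability at least $1/2$ given $\xi(s)=x$. On the event, the average of $hp_u^2$ over the image of $\xi$ is at least $2p_u(x)^2/\Lambda$. Eq. 3 then implies Eq. 2. Therefore, if
$$c(s)=\max_th_t(\xi(s))\,\mathbf 1\{s\text{ is not locally covered by }h_t\},$$
the quantity in the proposition is at most $2\,\mathbb E_\xi\,c(s)$ for every $s$. It suffices to prove that, for every $\xi$,
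$$2^{-m}\sum_sc(s)\le\frac{4mR}\Lambda+2^{-m},\tag{4}$$
because $8mR/\Lambda+2^{1-m}\le1/100$.

*Leverage scores.* Fix $\xi$, and let $t(s)$ attain the maximum in $c(s)$. List the points with $c(s)\ge2^{-m}$ as $s_1,s_2,\dots$, in nonincreasing order of $t(s)$. The other points contribute at most $2^{-m}$ to Eq. 4. Put
$$c_i=2^{-m}c(s_i),\qquad M_i=\sum_{j\le i}c_jv_{s_j}v_{s_j}^\top,\qquad\ell_i=c_i\,v_{s_i}^\top M_i^+v_{s_i}.$$
For $j\le i$ we have $c(s_j)=h_{t(s_j)}(\xi(s_j))\le h_{t(s_i)}(\xi(s_j))$. Since $s_i$ is not locally covered by $h_{t(s_i)}$, it follows that $v_{s_i}v_{s_i}^\top\not\preceq\frac\Lambda2M_i$. As $v_{s_i}$ lies in the range of $M_i$, this means that $\ell_i>c_i\Lambda/2$.

Let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues, with $\operatorname{pdet}0=1$. Each step is of one of two kinds:

- If the rank does not increase, then $\operatorname{pdet}M_i=\operatorname{pdet}M_{i-1}/(1-\ell_i)\ge e^{\ell_i}\operatorname{pdet}M_{i-1}$.
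- If the rank increases, then $\ell_i=1$ and $\operatorname{pdet}$ is multiplied by $c_i\operatorname{dist}(v_{s_i},\operatorname{range}M_{i-1})^2$.

There are at most $R$ steps of the second kind. The product of their squared distances is the Gram determinant of linearly independent integer vectors, so it is at least 1. Moreover, $c_i\ge4^{-m}$ and $M_i\preceq e^LI$. Consequently,
$$\sum_i\ell_i\le R+LR+mR\ln4\le2mR.$$
Thus $\sum_ic_i\le4mR/\Lambda$, which proves Eq. 4. ∎

**Proof of Theorem 3.** For forms in $u$, write $F\preceq F'$ if $F'-F$ is a sum of squares. For quadratic forms, this is the pointwise order. We use two elementary rules.

(S1) If $0\preceq F\preceq F'$, then $F^2\preceq F'^2$. Indeed, $(F'-F)(F'+F)$ is a product of sums of squares.

(S2) If $F_\theta$ are quadratic forms and $\theta$ ranges over a measure of total mass at most $a$, then $(\int F_\theta)^4\preceq a^3\int F_\theta^4$. For a probability measure, this follows from (S1) and two uses of the fact that a variance is a sum of squares. The general case follows by scaling.

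We also use two published facts about polynomials $f$ of degree at most $j$.

(F1) $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for $r\ge2$, and $\|f\|_2\le e^j\|f\|_1$ (O'Donnell, 2014, Theorems 9.21 and 9.22).

(F2) $9^j\|f\|_2^4-\|f\|_4^4$ is a sum of squares of quadratic forms in the coefficients of $f$ (Barak et al., 2012).

Both are stated for signs. They extend to $\gamma$ by replacing each Gaussian with a normalized sum of signs and taking limits, since the cone of sums of squares is closed.

*Homogeneous components.* By Hölder's inequality, every $F\ge0$ satisfies
$$\mathbb E[hF]\le(\mathbb Eh)^{1-1/L}\big(\mathbb E[hF^L]\big)^{1/L}\le6\|F\|_L.\tag{5}$$
Let $f^{=j}$ denote the Fourier–Hermite component of degree $j$ of a function $f$. Given $f$, put $\psi=(hf)^{=j}$. The Cauchy–Schwarz inequality, Eq. 5 and (F1) give
$$\|\psi\|_2^4=(\mathbb E[hf\psi])^2\le\mathbb E[hf^2]\cdot6(2L)^j\|\psi\|_2^2.$$
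Hence $\|(hf)^{=j}\|_2^2\le6(2L)^j\,\mathbb E[hf^2]$.

This inequality is quadratic in $f$, so substituting $f=p_u^2$ turns it into a sum-of-squares inequality in $u$. With $g=hp_u^2$, rule (S1) yields
$$\|g^{=j}\|_2^4\preceq36(2L)^{2j}\mu_4^2.\tag{6}$$
The function $F_j(x)=\tilde{\mathbb E}\,g^{=j}(x)^4$ is a nonnegative polynomial of degree at most $4j$. Applying Eq. 5, (F1), (F2) and Eq. 6 in this order, we get
$$\mathbb E[hF_j]\le6L^{2j}e^{4j}\,\mathbb EF_j\le216\,(36e^4L^4)^j\,\tilde{\mathbb E}\mu_4^2.\tag{7}$$

*The noise operator.* Suppose that $|\rho|\le1/(16L)$. By (F1), the series $T_\rho g=\sum_j\rho^jg^{=j}$ converges coefficientwise in $L^4(\gamma)$. Rule (S2) with weights $2^{-j-1}$, followed by Eq. 7, gives
$$\tilde{\mathbb E}\,\mathbb E[h(T_\rho g)^4]\le8\sum_{j\ge0}(8\rho^4)^j\,\mathbb E[hF_j]\le2400\,\tilde{\mathbb E}\mu_4^2,$$
where we used $8\cdot36e^4/16^4<1/4$.

For any other $\rho$, the operator $T_\rho$ is an average that preserves $\gamma$, so (S2) gives
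$$\mathbb E[h(T_\rho g)^4]\preceq e^L\,\mathbb E[g^4]\preceq e^{4L}\mu_8.$$
By Hoeffding's inequality, such $\rho$ have probability at most $2e^{-m/(512L^2)}$ in the definition of $T$. Since $\ln\Lambda=O(q\ln(C_1L))$ and $m/L^2\ge C_1qL$, a large enough $C_1$ ensures that $2\Lambda^4e^{4L-m/(512L^2)}\le1/16$.

At a covered point, Eq. 2 and (S1) give $p_u(x)^8\preceq\Lambda^4(Tg(x))^4$. Applying (S2) to the average over $\rho$, we find that the left side of the theorem is at most
$$\Lambda^4\,\tilde{\mathbb E}\,\mathbb E[h(Tg)^4]\le2400\Lambda^4\,\tilde{\mathbb E}\mu_4^2+\tfrac1{16}\tilde{\mathbb E}\mu_8.\tag{8}$$

*Interpolation.* For independent $x$ and $x'$,
$$\mu_2\mu_6-\mu_4^2=\tfrac12\,\mathbb E\Big[h(x)h(x')\big(p_u(x)p_u(x')^3-p_u(x)^3p_u(x')\big)^2\Big]\succeq0.$$
For $\kappa>0$, the binary form $\kappa Y^4+\kappa^{-3}X^4-XY^3$ is nonnegative and hence a sum of squares. Substituting $X=\mu_2$ and $Y=p_u(x)^2$, and integrating against $h$, we obtain
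$$\mu_4^2\preceq\mu_2\mu_6\preceq\kappa\mu_8+2\kappa^{-3}\mu_2^4.$$
Inserting this into Eq. 8 with $\kappa=1/(16\cdot2400\Lambda^4)$ proves the theorem with $H_0=O(\Lambda^{16})$. ∎

**Proof of Proposition 4.** Fix a call with $S_0=S_{yj}$. Let $\mathcal C$ be the clean sample and $\mathcal D\subseteq\mathcal C$ the deleted examples. Let $S_t$ be the set after line 5 of round $t$, and $\mathcal I_t\subseteq S_t$ its inserted examples. We measure mass in units of $|S_0|$. Since $|S_0|\ge\alpha N$, the deleted examples have mass at most $1/H$, and so do the inserted ones.

*Removals in line 5.* The matrix $\lambda I+[zz^\top]_S$ only decreases, and it stays between $\lambda I$ and $2I$. Its log-determinant therefore drops by at most $U$ in total. If line 5 removes a set $Q$, the log-determinant drops by at least $[z^\top\Sigma_t^{-1}z]_Q\ge B[1]_Q$. Thus line 5 removes a total mass of at most $U/B=1/10$.

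*Passing to the latent space.* Set $\phi_t=0$ in rounds that do not reach line 9, and define
$$A_t=\Big\{z:\ f^*(z)=y,\ \ (w_y-w_j)\cdot z\le0,\ \ \max_{i\le t}z^\top\Sigma_i^{-1}z\le B,\ \ \sum_{i<t}\phi_i(z)<1\Big\}.$$
Each $\phi_i$ is nonnegative, so these sets decrease. An example in $\mathcal C\setminus\mathcal D$ belongs to $S_t$ exactly when it lies in $A_t$.

On $A_t$ and on $S_t$ we have $(u\cdot z)^2\preceq B\,u^\top\Sigma_tu$, so (S1) gives $\phi_t\le1$ there. Consequently, each example receives a total score of at most 2, and
$$\sum_t\phi_t(z)\mathbf 1_{A_t}(z)\le2\quad\text{for every }z.\tag{9}$$

Define
$$h_t(x)=\frac N{|S_0|}\,\omega(x)\,\mathbf 1_{A_t}(G(x)).$$
Let $f$ be a polynomial of degree at most eight with $0\le f\le1$ on $A_t$. Integrating the representativeness bound over the level sets of $f$ gives
$$\big|\,\mathbb E[h_t\,f(G)]-[\mathbf 1_{A_t}f]_{\mathcal C}\,\big|\le B^{-4}.\tag{10}$$
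In particular, $\mathbb Eh_t\le1+1/H+B^{-4}\le2$. Also $h_t\le1/(\sigma\alpha)=e^L$, so the $h_t$ form a decreasing sequence of weights. They depend on the sample, but Proposition 2 and Theorem 3 hold for all weights.

*One scoring round.* Fix a round that reaches line 9, and form $\mu_2$ and $\mu_8$ using $h_t$. Let $X_t=\tilde{\mathbb E}_t\mu_8$, and let $Y_t$ be the part of $X_t$ due to points not covered by $h_t$. Eq. 10 with $f=\phi_t$ gives
$$\tilde{\mathbb E}_t[\mathbf 1_{A_t}(u\cdot z)^8]_{\mathcal C}\le X_t+1.\tag{11}$$
Eq. 10 with $f=(u\cdot z)^2/(B\,u^\top\Sigma_tu)$, for each $u\neq0$, gives
$$\mu_2\preceq2\,u^\top\Sigma_tu+[\mathbf 1_{A_t}(u\cdot z)^2]_{\mathcal D}.$$
By (S1), (S2) and Eq. 11,
$$\tilde{\mathbb E}_t\mu_2^4\le128+8H^{-3}(X_t+1)\le136+8H^{-3}X_t.$$
Theorem 3 and the assumption $H\ge400H_0$ now yield $X_t-Y_t\le136H_0+X_t/4$. Therefore $X_t\le182H_0+\frac43Y_t$. Using Eq. 11 again,
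$$V_t\le B^4[\phi_t]_{\mathcal I_t}+183H_0+\tfrac43Y_t.$$
In this round $183H_0\le H/2\le V_t/2$. Since $V_t=B^4[\phi_t]_{S_t}$, we conclude that
$$[\phi_t]_{S_t}\le2[\phi_t]_{\mathcal I_t}+\tfrac83B^{-4}Y_t.\tag{12}$$

*Removals in line 9.* By Eq. 9 and Proposition 2,
$$\sum_tB^{-4}Y_t=\mathbb E\sum_t\phi_t(G(x))\,h_t(x)\,\mathbf 1\{x\text{ is not covered by }h_t\}\le\frac2{100}.$$
Moreover, $\sum_t[\phi_t]_{\mathcal I_t}\le2/H$. Summing Eq. 12 gives
$$\sum_t[\phi_t]_{S_t}\le\frac4H+\frac{16}{300}<\frac1{10}.$$
Every example removed in line 9 has a score of at least 1, so these examples have mass less than $1/10$. Together with the bound for line 5, this proves the claim. ∎

**Proof of Proposition 5.** Let $S$ be returned in round $t$, and put $u=w'_y-w'_j$ and $p(z)=u\cdot z$. Then $\|u\|\le2$. By Eq. 1, we have $p\ge2^{-b-1}$ on the clean examples of $S$.

By Proposition 4, these examples have mass at least $0.7$. Hence $[p^2]_S\ge0.7\cdot4^{-b-1}\ge\lambda\|u\|^2$. Since the test in line 6 was passed, $u^\top\Sigma_tu\le4[p^2]_S$.

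Evaluation at $u/(u^\top\Sigma_tu)^{1/2}$ is a feasible pseudo-expectation in line 7. Therefore
$$[p^8]_S\le(H+1)(u^\top\Sigma_tu)^4\le512H\,[p^2]_S^4.$$
Hölder's inequality $[p^2]_S\le[|p|]_S^{6/7}[p^8]_S^{1/7}$ then gives $[|p|]_S\ge(512H)^{-1/6}[p^2]_S^{1/2}$.

The function $p$ can be negative only on inserted examples, whose mass is at most $1/H$. By the Cauchy–Schwarz inequality,
$$[p]_S\ge\big((512H)^{-1/6}-2H^{-1/2}\big)\,[p^2]_S^{1/2},$$
which is positive because $H\ge400$. ∎

**Proof of Theorem 6.** The sets in the definition of representativeness are intersections of $\operatorname{poly}(n,K,b)$ halfspaces in the $O(n^8)$-dimensional space of monomials. Their VC dimension is thus $\operatorname{poly}(n,K,b)$. By the Vapnik–Chervonenkis theorem, a clean sample of the stated size is representative with probability at least $1-\delta$. Assume that it is.

For large enough $C$, the hypothesis on $\eta$ gives $H\ge L^{Cq}/2\ge400H_0$. By the definition of $S_{yj}$, the center $W$ violates the constraint in line 4. By Proposition 5, the ball of radius $2^{-b-2}$ around $W^*$ satisfies it. After $O(K^2n^2b)$ cuts, the ellipsoid would have smaller volume than this ball. The algorithm must therefore return in line 2 before then.

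When it returns, each region $\{z:f^*(z)=y,\ (w_y-w_j)\cdot z\le0\}$ contains at most $(\alpha+\eta)N$ clean examples. Its probability is thus at most $\alpha+\eta+\alpha B^{-4}\le2\alpha$. A union bound over the pairs gives $\operatorname{err}(W)\le2K^2\alpha=\varepsilon$.

This last step uses only representativeness and $\eta\le\alpha/2$, which justifies the search over $\varepsilon$ described after the theorem. The running time is bounded in Appendix B. ∎

**Proof of Proposition 7.** The parity of $x$ on a set $I$ of size $r$ is determined by $\tau=\sum_{i\in I}x_i$, and it alternates between consecutive attainable values of $\tau$. At most $q+1$ of these values lie in $[-q,q]$.

Place a simple root at the integer between each two consecutive ones, and choose the leading coefficient $\pm1$ appropriately. The resulting polynomial has degree at most $q$, takes nonzero integer values on the cube, and has the sign of the parity whenever $|\tau|\le q$. By Hoeffding's inequality, $|\tau|>q$ has probability at most $2e^{-q^2/(2r)}\le\eta/4$.

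Let $G(x)$ list the $n\le(d+1)^q$ multilinear monomials of degree at most $q$, divided by $\sqrt n$. This defines a $(q,1)$-source, and the polynomial above is a linear classifier that satisfies Eq. 1 with $b=O_{q,\eta}(\log d)$.

Each noisy parity label differs from this classifier with probability at most $\eta/2$, so a large sample is $\eta$-corrupted with high probability. The learner then runs in time $d^{O(cq)}$, and its output differs from the parity with probability at most $1/4+\eta/4\le1/3$. ∎

## B Running Time of Algorithm 1

Each time line 6 starts a new round, $\det(\lambda I+[zz^\top]_S)$ has at least halved. This can happen at most $n\log_2(2/\lambda)=U$ times. Each execution of line 9 adds at least $H/B^4\ge B^{-4}$ to the total score, measured in units of $|S_0|$, and this total never exceeds 2. The filter therefore stops within $U+2B^4+1$ rounds on every input.

Line 7 is a semidefinite program in the $O(n^8)$ moments of degree eight. Since $\lambda I\preceq\Sigma_t\preceq2I$, its feasible set lies in a ball of radius $2^{\operatorname{poly}(n,b)}$. It also contains a ball of radius $2^{-\operatorname{poly}(n,b)}$ around the moments of a suitably scaled Gaussian. A feasible point within 1 of the optimum can thus be found in polynomial time. Finally, LEARN calls the filter $O(K^2n^2b)$ times.

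For real inputs, these bounds count arithmetic operations. For rational inputs, the running time is also polynomial in their bit length, because each $\Sigma_t$ is computed directly from a subset of the sample.
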